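\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Almost Always Calm: Calmness with a Universal Constant for All Seminorm Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many recovery methods minimize a seminorm $\Omega(x)$ subject to $Ax=b$, where $A\in\R^{m\times n}$. Gutierrez, Lerman and Stewart proved that the solution set is calm in $A$ when the unit ball of $\Omega$ is polyhedral, and left other seminorms open. We prove that for every seminorm and every $b$ the solution set is calm at almost every $A$. We also bound the calmness constant independently of the seminorm. For a standard Gaussian $A$ and $b\neq0$, the relative constant exceeds $t\sqrt n$ with probability at most $C\log^3(t)/t$, where $C$ is absolute. A similar bound holds for Gaussian perturbations of any matrix. The order $\sqrt n$ is optimal, the tail is optimal up to the logarithms, and the exceptional matrices can form a residual set. No full-rank matrix is exceptional if $\Omega^2$ is piecewise quadratic or if $\Omega$ is an $\ell_p$ norm with $p\le2$.
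\end{abstract}

\section{Introduction}
A standard way to select a solution of an underdetermined linear system is to solve
\begin{equation}\label{eq:problem}
\min_{Ax=b}\Omega(x),
\end{equation}
where $A\in\R^{m\times n}$, $m\le n$, and the seminorm $\Omega$ encodes prior knowledge of the signal. Compressed sensing uses the $\ell_1$ norm. Group sparsity, imaging and low-rank recovery use the $\ell_1/\ell_2$ norm, isotropic total variation and the nuclear norm, whose unit balls are not polyhedral.

The matrix $A$ is rarely known exactly. Herman and Strohmer \cite{HS} bounded the effect of errors in $A$ for the $\ell_1$ norm under restricted isometry conditions. Gutierrez, Lerman and Stewart \cite{GLS}, building on Klatte and Kummer \cite{KK}, treated every seminorm with a polyhedral unit ball. They showed that the solution map is calm, a one-sided Lipschitz property, at each full-rank matrix with positive optimal value. Their constant depends on the geometry of the unit ball. They also explained why their method fails already for the Euclidean norm, and raised the question of general seminorms.

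Later work gives criteria for stability at a given instance. For fixed $A$ and varying $b$, Nghia, Pham, Vo and Vu \cite{NPVV} characterize isolated calmness of \eqref{eq:problem} by a tangent cone condition. The condition reduces to uniqueness for piecewise linear-quadratic objectives, and it can fail for the $\ell_1/\ell_2$ norm even when the solution is unique. Criteria for regularized least squares appear in \cite{CHNS,NP}.

Other results concern typical instances. Uniqueness, nondegeneracy and strict complementarity are generic in conic programming \cite{PT,DJS}. Semialgebraic convex programs are stable for almost every linear objective \cite{BDL}. Mignot's differentiability theorem for monotone operators \cite{Mi} applies for almost every right-hand side and almost every linear term added to the objective. In \eqref{eq:problem}, however, there is no linear term and $b$ is prescribed. For the Euclidean norm, probabilistic estimates of the conditioning are given in \cite{BC}.

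We treat all seminorms, with no smoothness, growth or semialgebraicity assumption. We prove calmness at almost every matrix, both when $b$ is fixed and when $b$ consists of the measurements of a fixed signal. For fixed $b$ we then bound the distribution of the calmness constant uniformly over all seminorms. The bound says that, for a Gaussian matrix, the typical condition number of \eqref{eq:problem} is at most of the order of that of an $n\times n$ Gaussian linear system. We know of no earlier bound that is independent of $\Omega$. Our theorem also contains that of \cite{GLS}, without the assumption on the optimal value.

Section~\ref{sec:background} collects definitions and known tools. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:conclusion} shows by examples in what sense it is sharp.

\section{Background}\label{sec:background}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\ker\Omega$ for the subspace $\{\Omega=0\}$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants, which may change from line to line.

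\subsection{The Solution Map and its Calmness Constant}
Let $\mu(A,b)$ be the optimal value of \eqref{eq:problem} and let
\[
S(A,b)=\argmin_{Ax=b}\Omega(x).
\]
If $A$ has full rank, this set is nonempty, since $\Omega$ induces a norm on $\R^n/\ker\Omega$. Given a reference pair $(A_0,b_0)$, we write
\[
A=A_0+E,\qquad b=b_0+d,\qquad \delta=\norm{E}+\norm{d}.
\]

\begin{definition}
The map $S$ is \emph{calm} at $(A_0,b_0)$ if for each $x_0\in S(A_0,b_0)$ there is $L\ge 0$ such that
\[
\dist(x,S(A_0,b_0))\le L\delta
\]
whenever $x\in S(A,b)$ and $(A,b,x)$ is close enough to $(A_0,b_0,x_0)$. Let $L(x_0)\in[0,\infty]$ be the infimum of the constants that work when $b=b_0$ is held fixed. For $b_0\ne0$, the \emph{relative calmness constant} is
\[
\kappa(A_0,b_0)=\sup_{x_0\in S(A_0,b_0)}L(x_0)/\norm{x_0}.
\]
\end{definition}

The property studied in \cite{GLS} is $L(x_0)<\infty$. The product $\norm{A_0}\kappa(A_0,b_0)$ is the relative condition number with respect to the matrix. For an invertible square matrix, $\kappa(A_0,b_0)=\norm{A_0^{-1}}$.

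Suppose that $A_0$ has full rank and $x_0\in S(A_0,b_0)$. The point $x_0+A^\dagger(b-Ax_0)$ is feasible for $(A,b)$ when $\delta$ is small. Hence every $x\in S(A,b)$ satisfies
\begin{equation}\label{eq:basic}
\Omega(x)\le\Omega(x_0)+O(\delta),\qquad \norm{A_0(x-x_0)}\le(1+\norm{x})\delta .
\end{equation}

\subsection{The Optimality System}\label{sec:kkt}
We use Minty's parametrization of a monotone graph \cite[Chapter 12]{RW}. Let $B=\{\Omega\le1\}$, let $z(w)$ be the Euclidean projection of $w$ onto $B$, and put $v(w)=w-z(w)$. Both maps are Lipschitz. The map $w\mapsto(z,v)$ is a bijection from $\R^n\setminus B$ onto the pairs in which $\Omega(z)=1$ and $v$ is a positive multiple of an element of $\partial\Omega(z)$. For these pairs $\ip vz=\max_B\ip v\cdot>0$.

The map $z$ is the nonexpansive gradient of a convex function, and it is constant along outer normal rays. Wherever its derivative $M$ exists outside $B$, we therefore have
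\begin{equation}\label{eq:M}
M=M^T,\qquad 0\preceq M\preceq I,\qquad Mv=0.
\end{equation}

For $w\notin B$, a unit vector $y\in\R^m$ and $\lambda>0$, define
\[
F_{A,b}(w,y,\lambda)=\bigl(v(w)-A^Ty,\ \lambda Az(w)-b\bigr).
\]
Let $A$ have full rank and let $\mu=\mu(A,b)>0$. By convex duality, the multiplier set $\mathcal Y=\{y': A^Ty'\in\partial\Omega(x)\}$ is nonempty, convex and the same for all $x\in S(A,b)$. It does not contain $0$. The zeros of $F_{A,b}$ are exactly the triples
\begin{equation}\label{eq:zeros}
(x/\mu+A^Ty,\ y,\ \mu),\qquad x\in S(A,b),\quad y=y'/\norm{y'},\quad y'\in\mathcal Y.
\end{equation}
In particular they form a connected set. The solution belonging to a zero is $x=\lambda z(w)$.

\subsection{Differentiability Almost Everywhere}\label{sec:ae}
A locally Lipschitz map $\Psi$ from an open subset of $\R^k$ to $\R^k$ is differentiable almost everywhere and satisfies the area formula \cite{EG}: for measurable $f\ge0$,
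\[
\int f\,|\det D\Psi|=\int\sum_{\zeta\in\Psi^{-1}(q)}f(\zeta)\,dq .
\]
Consequently $\Psi$ maps null sets to null sets, its critical values form a null set, and almost every point has at most countably many preimages.

We also use Alexandrov's theorem in the following form \cite{Mi}, \cite[Chapter 13]{RW}. A finite convex function $h$ has a second-order Taylor expansion at almost every $a$, with Hessian $\nabla^2h(a)\succeq0$, and every element of $\partial h(a+f)$ equals $\nabla h(a)+\nabla^2h(a)f+o(\norm f)$.

\subsection{Seminorms of Gaussian Vectors}
Let $H$ be a nonzero seminorm and $g$ a standard Gaussian vector. Scale $H$ so that $\Prob(H(g)\le1)=\Prob(|g_1|\le1)$. The $S$-inequality of Lata{\l}a and Oleszkiewicz \cite{LO} states that $\Prob(H(g)\le s)$ is at most $\Prob(|g_1|\le s)$ for $s\le1$, and at least this number for $s\ge1$. Thus
\begin{equation}\label{eq:Sineq}
\Prob(H(g)\le s)\le s\quad(0<s\le1),\qquad \Prob(H(g)>s)\le2e^{-s^2/2}\quad(s\ge1).
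\end{equation}

\subsection{Polyhedral Maps and Weighted Pseudoinverses}\label{sec:poly}
A set-valued map $P$ is polyhedral if its graph is a finite union of convex polyhedra. Robinson \cite{Ro} proved that there is then a constant $L$ with $\dist(x,P(0))\le L\norm q$ for all small $q$ and all $x\in P(q)$. A function is piecewise quadratic if $\R^n$ is a finite union of convex polyhedra on each of which it is a polynomial of degree at most two. The subdifferential of a convex piecewise quadratic function is polyhedral \cite[Proposition 12.30]{RW}.

Finally, for a full-rank $A_0$, the matrices $\Theta A_0^T(A_0\Theta A_0^T)^{-1}$ stay bounded as $\Theta$ ranges over all positive definite diagonal matrices \cite{St}.

\section{The Main Theorem and its Proof}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $1\le m\le n$ and let $\Omega$ be any seminorm on $\R^n$.
\begin{enumerate}
\item[(a)] For every $x^*\in\R^n$ and $b^*\in\R^m$, the map $S$ is calm at $(A_0,A_0x^*+b^*)$ for Lebesgue almost every $A_0\in\R^{m\times n}$.
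\item[(b)] Fix $b\ne0$, $\bar A\in\R^{m\times n}$ and $\sigma>0$, and let $G$ be standard Gaussian. For all $t\ge2$,
\[
\Prob\Bigl(\kappa(\bar A+\sigma G,\,b)>\frac{t\sqrt n}{\sigma}\Bigr)\le C\Bigl(1+\frac{\norm{\bar A}}{\sigma}\Bigr)^5\,\frac{\log^3t}{t}.
\]
The constant $C$ is absolute. In particular it does not depend on $\Omega$, $m$ or $n$.
\item[(c)] Let $A_0$ be any full-rank matrix and $b_0\in\R^m$. Then $S$ is calm at $(A_0,b_0)$ if $\mu(A_0,b_0)=0$, or $\Omega^2$ is piecewise quadratic, or $\Omega=\norm{\cdot}_p$ with $1<p\le2$.
\end{enumerate}
\end{theorem}

Taking $x^*=0$ in (a) gives a fixed right-hand side, and taking $b^*=0$ gives exact measurements of an arbitrary signal. Integrating the tail in (b) gives
\[
\E\log\bigl(\norm G\,\kappa(G,b)\bigr)\le\log n+C
\]
for every seminorm. Up to the additive constant, this is Edelman's value for square linear systems \cite{Ed}. Part (c) includes the theorem of \cite{GLS}, because the square of a polyhedral seminorm is piecewise quadratic. It is a short consequence of the classical results in Section~\ref{sec:poly}, and the main contribution is (a) and (b).

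Section~\ref{sec:regular} gives a condition under which $S$ is differentiable. Section~\ref{sec:generic} verifies it almost everywhere and proves (a). Sections~\ref{sec:tail} and~\ref{sec:every} prove (b) and (c). Applying the area formula on the normal bundle of a convex set is a classical device of integral geometry; see \cite{Za}.

\subsection{$S$ is Differentiable at Regular Pairs}\label{sec:regular}
If $z$ is differentiable at $w$, the derivative of $F_{A,b}$ at $(w,y,\lambda)$ is the linear map $J:\R^n\times\{y\}^\perp\times\R\to\R^n\times\R^m$ given by
\begin{equation}\label{eq:J}
J(\dot w,\dot y,\dot\lambda)=\bigl((I-M)\dot w-A^T\dot y,\ A\dot x\bigr),\qquad \dot x:=\lambda M\dot w+\dot\lambda z .
\end{equation}
Both spaces have dimension $n+m$. We call $(A,b)$ \emph{regular} if $A$ has full rank, $\mu(A,b)>0$, and $J$ exists and is invertible at some zero of $F_{A,b}$. We then define matrices $Q$ and $R$ by
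\begin{equation}\label{eq:QR}
\dot x=Qq+Rd\qquad\text{when }J(\dot w,\dot y,\dot\lambda)=(q,d).
\end{equation}
Since $J(0,0,\lambda)=(0,b)$, we have $Rb=x$.

\begin{lemma}\label{lem:expansion}
If $(A_0,b_0)$ is regular, then $F_{A_0,b_0}$ has exactly one zero $\zeta_0=(w_0,y_0,\lambda_0)$, and $S(A_0,b_0)$ is a singleton $\{x_0\}$. Uniformly over $x\in S(A,b)$,
\[
x=x_0+R(d-Ex_0)+QE^Ty_0+o(\delta).
\]
In particular $S$ is calm at $(A_0,b_0)$.
\end{lemma}
\begin{proof}
A zero with invertible derivative is isolated, and the zero set is connected. This proves uniqueness. It follows that $\ker A_0\cap\ker\Omega=\{0\}$, so $\xi\mapsto\Omega(\xi)+\norm{A_0\xi}$ is a norm. By \eqref{eq:basic}, the points $x\in S(A,b)$ stay bounded as $\delta\to0$, and all their limit points lie in $S(A_0,b_0)$. Thus $x\to x_0$, and $\mu(A,b)>0$ for small $\delta$.

Let $\zeta=(w,y,\lambda)$ be a zero of $F_{A,b}$ belonging to $x$. By \eqref{eq:zeros} these triples are bounded. Since $A_0$ has full rank, each limit point has $v(w)=A_0^Ty\ne0$, so it lies in the domain of $F_{A_0,b_0}$ and is a zero. Hence $\zeta\to\zeta_0$. In a chart of the sphere,
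\[
(E^Ty,\ d-Ex)=F_{A_0,b_0}(\zeta)=J(\zeta-\zeta_0)+o(\norm{\zeta-\zeta_0}).
\]
This gives first $\zeta-\zeta_0=O(\delta)$ and then $\zeta-\zeta_0=J^{-1}(E^Ty_0,d-Ex_0)+o(\delta)$. It remains to use the differentiability of $x=\lambda z(w)$ at $\zeta_0$.
\end{proof}

\subsection{$S$ is Calm Almost Everywhere}\label{sec:generic}
Let $\xi\ne0$ and $\norm y=1$, and suppose that $\ip v\xi=\ip y{b^*}$. The matrices satisfying
\begin{equation}\label{eq:incidence}
A^Ty=v,\qquad A\xi=b^*
\end{equation}
are exactly those of the form
\begin{equation}\label{eq:param}
A=yv^T+\frac{(b^*-\ip y{b^*}y)\,\xi^T}{\norm\xi^2}+U_yZU_\xi^T,\qquad Z\in\R^{(m-1)\times(n-1)}.
\end{equation}
Here the columns of $U_y$ and $U_\xi$ are orthonormal bases of $\{y\}^\perp$ and $\{\xi\}^\perp$. We cover the two unit spheres by finitely many charts on which these bases depend smoothly on $y$ and $\xi/\norm\xi$.

\begin{lemma}\label{lem:generic}
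Fix $x^*$ and $b^*$. For almost every $A$, with $b=Ax^*+b^*$, the following holds: if $\mu(A,b)>0$ and $S(A,b)\neq\{x^*\}$, then $(A,b)$ is regular.
\end{lemma}
\begin{proof}
For $w\notin B$ and a unit vector $y$, put $z=z(w)$, $v=v(w)$ and
\begin{equation}\label{eq:lambda}
\lambda=\frac{\ip v{x^*}+\ip y{b^*}}{\ip vz},\qquad \xi=\lambda z-x^*.
\end{equation}
Then $\ip v\xi=\ip y{b^*}$. On the open set where $\lambda>0$ and $\xi\ne0$, formula \eqref{eq:param} defines finitely many locally Lipschitz maps $\Psi:(w,y,Z)\mapsto A$, one for each pair of charts. Their domains have dimension
\[
n+(m-1)+(m-1)(n-1)=mn.
\]
Discard the rank-deficient matrices, the critical values of these maps, and the images of all triples for which $z$ is not differentiable at $w$. By Section~\ref{sec:ae}, the discarded set is null.

Let $A$ be a remaining matrix with $\mu(A,b)>0$ and a solution $x\ne x^*$. Take a zero $(w,y,\lambda)$ belonging to $x$. Since $\lambda\ip vz=\ip yb$, it satisfies \eqref{eq:lambda} with $\xi=x-x^*$, and \eqref{eq:incidence} holds. Hence $A=\Psi(w,y,Z)$ for one of our maps and some $Z$. At this point $M$ exists and $D\Psi$ is onto.

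Given a matrix $E$, choose a direction whose image under $D\Psi$ is $E$. Differentiating \eqref{eq:incidence} in that direction gives
\[
J(\dot w,\dot y,\dot\lambda)=(E^Ty,\ -E\xi).
\]
As $E$ varies, the right side fills the hyperplane $\{(q,d):\ip q\xi+\ip dy=0\}$, by the construction in \eqref{eq:param}. The range of $J$ also contains $J(0,0,1)=(0,Az)$. This vector is outside the hyperplane, because $\ip{Az}y=\ip zv>0$. So $J$ is onto, and hence invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $A_0$ have full rank and put $b_0=A_0x^*+b^*$. Lemmas~\ref{lem:expansion} and~\ref{lem:generic} leave two cases.

Suppose first that $\mu(A_0,b_0)=0$, and let $x_0$ be a solution. Then $S(A_0,b_0)-x_0$ is the kernel of the seminorm $\xi\mapsto\Omega(\xi)+\norm{A_0\xi}$. A seminorm dominates a positive multiple of the distance to its kernel. Since $\Omega(x-x_0)=\Omega(x)$, calmness follows from \eqref{eq:basic}. No matrices need to be discarded in this case.

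Suppose next that $\mu(A_0,b_0)>0$ and $S(A_0,b_0)=\{x^*\}$, so that $b^*=0$. Let $\Omega'$ denote the directional derivative and consider the closed convex cone $K=\{\xi:\Omega'(x^*;\xi)\le0\}$. If $K\cap\ker A_0=\{0\}$, then
\[
\max\{\Omega'(x^*;\xi),0\}+\norm{A_0\xi}
\]
dominates a positive multiple of $\norm\xi$, by compactness and homogeneity. Since $\Omega'(x^*;x-x^*)\le\Omega(x)-\Omega(x^*)$, calmness again follows from \eqref{eq:basic}.

The other matrices in this case form a null set. To see this, let $P_K$ be the projection onto $K$, and use \eqref{eq:param} with the orthogonal vectors $\xi=P_Kw\ne0$ and $v=w-P_Kw$. We again get locally Lipschitz maps of $(w,y,Z)$ on domains of dimension $mn$. Suppose that $0\ne\xi\in K\cap\ker A_0$. Choose a unit vector $y$ such that $v=A_0^Ty$ is a positive multiple of a subgradient at $x^*$. Then $v$ lies in the polar cone of $K$ and $v\perp\xi$. Hence $P_K(s\xi+v)=s\xi$ for all $s>0$, and $A_0$ has uncountably many preimages. By Section~\ref{sec:ae}, this happens only on a null set.
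\end{proof}

\subsection{The Calmness Constant is at Most of Order $\sqrt n$}\label{sec:tail}
At a regular pair with solution $x$ and unit multiplier $y$, Lemma~\ref{lem:expansion} gives
\[
\kappa=\max_{\norm E\le1}\frac{\norm{DS[E]}}{\norm x},\qquad DS[E]=-REx+QE^Ty .
\]
For $u\in\R^m$, put
\begin{equation}\label{eq:kappau}
\kappa_u=\max_{\norm f\le1}\frac{\norm{DS[uf^T]}}{\norm x}=\frac{\norm{\ip uy\,Q-Ru\,x^T}}{\norm x}.
\end{equation}
Thus $\kappa_{e_j}$ measures the sensitivity to row $j$.

We work with $b=e_1$. We will show that $\kappa_{e_1}$ is typically at most of order $\sqrt n$, while $\kappa_{e_2}$ obeys a bound with no dependence on the dimension. Conditioning reduces these claims to problems with one and two rows.

If $\dim\ker\Omega<m$, then for almost every $A$ the last $m-1$ rows have no common nonzero null vector in $\ker\Omega$. In that case $\mu(A,e_1)>0$. Lemma~\ref{lem:generic}, with $x^*=0$, then shows that $(A,e_1)$ is regular for almost every $A$. We use this fact throughout.

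\subsubsection{One row}
Let $a$ be the first row. Let $h$ be the support function of the intersection of $B$ with the common kernel of the other rows, if there are any. When this intersection is compact and $h(a)>0$, we have $S(A,e_1)=\partial h(a)/h(a)$. By Alexandrov's theorem, for almost every $a$ the solution and its derivative in $a$ are
\begin{equation}\label{eq:onerow}
x=\frac{\nabla h(a)}{h(a)},\qquad D_ax=N-xx^T,\qquad\text{where } N=\frac{\nabla^2h(a)}{h(a)}\succeq0 .
\end{equation}

\begin{lemma}\label{lem:one}
Let $h$ be a nonzero seminorm on $\R^k$ and let $a$ be standard Gaussian. Define $x$ and $N$ by \eqref{eq:onerow}, and put $Y=\tr N/(1+\norm x)$. For $t\ge2$,
\begin{equation}\label{eq:one}
\Prob(\norm x>t)\le\frac1t,\qquad \E\min\{\norm x,t\}\le1+\log t,\qquad \E\bigl[Y1_{\{\norm x\le t\}}\bigr]\le C\log t .
\end{equation}
Moreover,
\begin{equation}\label{eq:onetail}
\Prob\bigl(\norm{N-xx^T}/\norm x>t\sqrt k\bigr)\le C\log^{3/2}(t)/t .
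\end{equation}
\end{lemma}
\begin{proof}
Let $z_*$ be a longest vector in $\partial h(0)$. Then $\norm{\nabla h(a)}\le\norm{z_*}$ and $h(a)\ge|\ip a{z_*}|$. So $\Prob(\norm x>s)\le1/s$ for every $s>0$, which gives the first two bounds.

For the third, define $\varphi$ and a vector field $X$ by
\[
\varphi(0)=0,\qquad\varphi'(r)=\frac1{(1+r)(1+r/t)},\qquad X(x)=\varphi(\norm x)\frac{x}{\norm x},\qquad X(0)=0.
\]
The field $X$ is $C^1$, and it is bounded together with its derivative. With $r=\norm x$, the symmetric matrix $DX(x)$ has eigenvalue $\varphi'(r)$ along $x$ and eigenvalue $\varphi(r)/r\ge\varphi'(r)$ on $\{x\}^\perp$. Also $r^2\varphi'(r)\le\min\{r,t\}$ and $\varphi(r)\le r$.

Let $h_\epsilon$ be the convolution of $h$ with a standard even mollifier of width $\epsilon$. It is smooth, convex and bounded away from zero, and its first two derivatives are bounded. Define $x_\epsilon$ and $N_\epsilon$ from $h_\epsilon$ as in \eqref{eq:onerow}. Gaussian integration by parts gives
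\begin{align*}
\E\ip a{X(x_\epsilon)}&=\E\tr\bigl[DX(x_\epsilon)(N_\epsilon-x_\epsilon x_\epsilon^T)\bigr]\\
&\ge\E\bigl[\varphi'(\norm{x_\epsilon})\tr N_\epsilon\bigr]-\E\min\{\norm{x_\epsilon},t\}.
\end{align*}
Convolving the second-order Taylor expansion of $h$ shows that $x_\epsilon\to x$ and $N_\epsilon\to N$ almost everywhere. Apply Fatou's lemma to the trace term and dominated convergence to the other two. Euler's identity $\ip ax=1$ gives $\ip a{X(x)}\le1$, and so
\[
\E\bigl[\varphi'(\norm x)\tr N\bigr]\le2+\log t .
\]
Since $\varphi'(r)\ge1/(2+2r)$ for $r\le t$, the third bound follows.

Finally, $1/\norm x\le\norm a$, so $\norm{N-xx^T}/\norm x\le\norm x+(1+\norm a)Y$. Outside an event of probability $C/t$ we have $\norm x\le t/2$ and $\norm a\le C\sqrt{k\log t}$. Markov's inequality now gives \eqref{eq:onetail}.
\end{proof}

\subsubsection{Two rows}
The next estimate is the central step of the proof.

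\begin{lemma}\label{lem:two}
Let $k\ge2$ and let $\Omega$ be a seminorm on $\R^k$ with $\dim\ker\Omega\le1$. Let $A\in\R^{2\times k}$ be standard Gaussian and $b=e_1$. Then $\Prob(\kappa_{e_2}>t)\le C\log^3(t)/t$ for $t\ge2$.
\end{lemma}
\begin{proof}
\emph{Step 1: coordinates.} For $w\notin B$ and $g\in\R^k$, put $z=z(w)$, $v=v(w)$, $\hat z=z/\norm z$ and
\[
\beta=\ip v{\hat z}>0,\qquad \eta=\ip g{\hat z},\qquad \alpha=\sqrt{\beta^2+\eta^2}.
\]
Define $\theta\in(-\pi/2,\pi/2)$ by $\cos\theta=\beta/\alpha$ and $\sin\theta=-\eta/\alpha$. Let $\Psi(w,g)$ be the matrix $A$ with rows
\[
a_1=v\cos\theta-g\sin\theta,\qquad a_2=v\sin\theta+g\cos\theta .
\]
With $x=\hat z/\alpha$, $y=(\cos\theta,\sin\theta)$ and $\tilde y=(-\sin\theta,\cos\theta)$, we have
\[
Ax=e_1,\qquad A^Ty=v,\qquad A^T\tilde y=g .
\]
So each preimage of $A$ gives a zero of $F_{A,e_1}$, and the zero determines the preimage. Conversely, a zero has $y_1=\ip vx>0$. Setting $g=A^T(-y_2,y_1)^T$ gives $\ip gx=-y_2$, and hence $\Psi(w,g)=A$. By Lemma~\ref{lem:expansion}, almost every $A$ has exactly one preimage. We may therefore regard $(w,g)$ as a random variable.

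\emph{Step 2: the law of $g$ given $w$.} The map $\Psi$ is locally Lipschitz. We compute its Jacobian where $M$ exists. Put $\phi=\ip vz$ and $\psi=\ip gz$, so that $\tan\theta=-\psi/\phi$. Using $Mv=0$ and writing $\dot v=(I-M)\dot w$, we get
\[
\dot\theta=\frac{\psi\ip{\dot v}z-\phi\ip{\dot g}z-\phi\ip g{M\dot w}}{\phi^2+\psi^2}.
\]
After rotating the two rows back by $\theta$, the derivative of $\Psi$ becomes
\[
(\dot w,\dot g)\mapsto(\dot v-g\dot\theta,\ \dot g+v\dot\theta).
\]
This is a rank-one perturbation of $\operatorname{diag}(I-M,I)$. If $I-M$ is invertible, its determinant is $\det(I-M)(1+\dot\theta)$, with $\dot\theta$ evaluated at $\dot v=-g$, $\dot g=v$. This gives
\[
\det D\Psi=\frac{\phi\,g^TWg}{\phi^2+\psi^2}=\frac{\beta}{\norm z}\,\frac{g^TWg}{\alpha^2},\qquad W:=M\adj(I-M).
\]
Both sides are polynomial in $M$, so the identity also holds for singular $I-M$. By \eqref{eq:M}, $W$ is symmetric, $W\succeq0$ and $Wv=0$.

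We have $\norm{a_1}^2+\norm{a_2}^2=\norm v^2+\norm g^2$. Let $\gamma$ be the standard Gaussian measure. The area formula shows that the conditional law of $g$ given $w$ is
\begin{equation}\label{eq:law}
\frac1{\Gamma}\,\frac{g^TWg}{\beta^2+\eta^2}\,d\gamma(g),
\end{equation}
where the normalizing constant $\Gamma$, like $W$ and $\beta$, depends only on $w$.

Under $\gamma$, the conditional mean of $g^TWg$ given $\eta$ is $\tr W+(\eta^2-1)\hat z^TW\hat z$. For $|\eta|\ge1$ it lies between $\tr W$ and $\eta^2\tr W$. Integrating over $1\le|\eta|\le2$ gives
\[
\Gamma\ge c\,\frac{\tr W}{\beta^2+4}.
\]
Integrating \eqref{eq:law} over $|\eta|>s$, where $s\ge2$, then gives
\begin{equation}\label{eq:eta}
\Prob(|\eta|>s\mid w)\le C\int_s^\infty r^2e^{-r^2/2}\,dr\le Ce^{-s^2/4}.
\end{equation}

\emph{Step 3: the matrix $R$.} By \eqref{eq:law}, $g^TWg>0$ almost surely. In \eqref{eq:J} take $\dot w=\adj(I-M)g$, $\dot y=\det(I-M)\tilde y$ and $\dot\lambda=0$. The first component vanishes, and $\dot x=\lambda Wg$. Since $Wv=0$, we have $AWg=(g^TWg)\tilde y$. By \eqref{eq:QR},
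\[
R\tilde y=\frac{Wg}{g^TWg}.
\]
The weight in \eqref{eq:law} cancels the singularity of this expression:
\[
\E\bigl[\alpha^2\norm{R\tilde y}^2\bigm|w\bigr]=\frac1\Gamma\int\frac{\norm{Wg}^2}{g^TWg}\,d\gamma(g)\le\frac{\tr W}{\Gamma}\le C(\beta^2+4).
\]
Put $\rho=1/\cos\theta=\alpha/\beta$. Then $e_2=\rho(\tilde y+e_1\sin\theta)$, $Re_1=x$ and $\norm x=1/\alpha$. Hence $\norm{Re_2}\le(\alpha\norm{R\tilde y}+1)/\beta$, and
\begin{equation}\label{eq:R}
\E\bigl[\norm{Re_2}\bigm|w\bigr]\le C(1+1/\beta)=C(1+\rho\norm x).
\end{equation}

\emph{Step 4: the matrix $Q$.} Almost surely $B\cap\{a_2\}^\perp$ is compact and different from $\{0\}$. Conditionally on $a_2$, formula \eqref{eq:onerow} and Lemma~\ref{lem:one} therefore apply to $a_1$. Lemma~\ref{lem:expansion} gives $D_{a_1}x=Q\cos\theta-xx^T$, so $Q=\rho N$. By \eqref{eq:kappau},
\begin{equation}\label{eq:split}
\kappa_{e_2}\le\norm{Re_2}+\rho|\eta|\tr N\le\norm{Re_2}+\rho(1+|\eta|)Y .
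\end{equation}
The last inequality uses $|\eta|\norm x\le1$.

\emph{Step 5: the factor $\rho$.} Note that $\rho v=a_1+a_2\tan\theta$. If $\Omega$ is a norm, let $H$ be its dual norm. Then $H(\rho v)=\ip{\rho v}z=\ip{a_1}z\le H(a_1)$. If $\ker\Omega$ is spanned by $\xi\neq0$, let $H=|\ip\cdot\xi|$. Then $H(\rho v)=0$. In both cases the triangle inequality gives $|\tan\theta|H(a_2)\le2H(a_1)$, so
\[
\rho\le1+2H(a_1)/H(a_2).
\]
This bound is unchanged if we scale $H$ so that \eqref{eq:Sineq} holds.

\emph{Step 6: the tail.} For a sufficiently large absolute constant $C_1$, let $\mathcal E$ be the event
\[
|\eta|\le C_1\sqrt{\log t},\qquad H(a_1)\le C_1\sqrt{\log t},\qquad H(a_2)\ge1/t,\qquad\norm x\le t .
\]
By \eqref{eq:Sineq}, \eqref{eq:one} and \eqref{eq:eta}, $\Prob(\mathcal E^c)\le C/t$. Put $\omega=1+\min\{1/H(a_2),t\}$. This variable depends only on $a_2$, and $\E\omega\le C\log t$ by \eqref{eq:Sineq}. On $\mathcal E$ we have $\rho\le C\omega\sqrt{\log t}$. Applying \eqref{eq:one} conditionally on $a_2$ yields
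\[
\E\bigl[\rho\norm x1_{\mathcal E}\bigr]\le C\log^{5/2}t,\qquad \E\bigl[\rho(1+|\eta|)Y1_{\mathcal E}\bigr]\le C\log^3t .
\]
By the second estimate, the last term of \eqref{eq:split} exceeds $t/2$ with probability at most $C\log^3(t)/t$. By the first estimate and \eqref{eq:R},
\[
\Prob(\norm{Re_2}>t/2)\le\E\min\Bigl\{1,\frac{C(1+\rho\norm x)}t\Bigr\}\le\Prob(\mathcal E^c)+\frac{C\log^{5/2}t}{t}.
\]
The lemma follows.
\end{proof}

\subsubsection{Any number of rows}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The constant $\kappa$ is unchanged by scaling $b$, or by multiplying $A$ and $b$ on the left by an orthogonal matrix. Also $\kappa(\sigma A,b)=\kappa(A,b)/\sigma$. So we may assume $\sigma=1$ and $b=e_1$. Put
\[
A=\bar A+G,\qquad\ell=1+\norm{\bar A},\qquad \varepsilon(t)=\ell^5\log^3(t)/t .
\]
We assume $\dim\ker\Omega<m$ until the last step.

\emph{Step 1: nonzero means when $m\le2$.} We claim that
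\begin{equation}\label{eq:rows}
\Prob(\kappa_{e_1}>t\sqrt n)\le C\varepsilon(t)\ \text{ if }m=1,\qquad \Prob(\kappa_{e_2}>t)\le C\varepsilon(t)\ \text{ if }m=2 .
\end{equation}
For $\bar A=0$ these are Lemmas~\ref{lem:one} and~\ref{lem:two}. Otherwise, let $T$ be $\ell$ times the identity on the row space of $\bar A$, and the identity on its orthogonal complement. This row space has dimension at most two. For a row $\bar a$ of $\bar A$, completing the square bounds the ratio of the densities of $N(\bar a,I)$ and $N(0,T^2)$ by
\[
\ell^2\exp\Bigl(\frac{\norm{\bar a}^2}{2(\ell^2-1)}\Bigr)\le\ell^2\sqrt e .
\]
So the law of $A$ is at most $e\ell^4$ times the law of $GT$.

Indicating the seminorm by a subscript, we have $S_\Omega(GT,b)=T^{-1}S_{\Omega\circ T^{-1}}(G,b)$. Since $\norm{T^{-1}}\le1$ and $\norm T\le\ell$, the value of $\kappa_u$ for $(\Omega,GT)$ is at most $\ell$ times its value for $(\Omega\circ T^{-1},G)$. The two lemmas are uniform in the seminorm, so they give \eqref{eq:rows} for $t\ge2\ell$. For $2\le t<2\ell$ the claim is trivial.

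\emph{Step 2: conditioning.} Now let $m$ be arbitrary and let $1\le j\le\min\{2,m\}$. Condition on rows $j+1,\dots,m$, and let $V$ be their common kernel. Almost surely $\dim V=n-m+j$ and $\dim(V\cap\ker\Omega)\le j-1$. As long as only the first $j$ rows vary, \eqref{eq:problem} is the $j$-row problem for $\Omega|_V$, with the rows projected onto $V$. The two problems therefore have the same $\kappa_{e_j}$.

The projected matrix is a standard Gaussian matrix plus a mean of norm at most $\norm{\bar A}$. Hence both bounds in \eqref{eq:rows} hold for every $m$ for which they make sense. Applying an orthogonal map of $\R^m$ that fixes $e_1$, we also obtain
\begin{equation}\label{eq:u}
\Prob(\kappa_u>t)\le C\varepsilon(t)\qquad\text{for each fixed unit vector }u\perp e_1 .
\end{equation}

\emph{Step 3: from one direction to all directions.} Let $\hat x=x/\norm x$. The map $DS$ vanishes on $(I-yy^T)E(I-\hat x\hat x^T)$, so
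\[
DS[E]=DS[yy^TE]+DS[(I-yy^T)E\hat x\hat x^T].
\]
Both arguments on the right have rank at most one and norm at most $\norm E$. Since $u\mapsto\kappa_u$ is a seminorm,
\[
\kappa\le2\max_{\norm u\le1}\kappa_u\le2(\kappa_{e_1}+\kappa'),\qquad \kappa':=\max\{\kappa_u:\norm u\le1,\ u\perp e_1\}.
\]
If $m=1$, then $\kappa'=0$. For $m\ge2$ we test with a random direction, as Sankar, Spielman and Teng \cite{SST} do for the inverse of a matrix. By the Hahn--Banach theorem there is a unit vector $u_0\perp e_1$ with $\kappa_u\ge\kappa'|\ip u{u_0}|$ for all $u\perp e_1$.

Let $u$ be uniform on the unit sphere of $\{e_1\}^\perp$ and independent of $A$. Given $A$, the variable $\ip u{u_0}^2$ has mean $1/(m-1)$ and second moment at most $3/(m-1)^2$. By the Paley--Zygmund inequality, it exceeds $1/(4m)$ with probability at least $3/16$. Together with \eqref{eq:u}, this gives
\[
\Prob(\kappa'>2t\sqrt m)\le\tfrac{16}3\Prob(\kappa_u>t)\le C\varepsilon(t).
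\]
Thus $\Prob(\kappa>6t\sqrt n)\le C\varepsilon(t)$, which is the assertion after changing $C$.

\emph{Step 4: large kernels.} Suppose that $\dim\ker\Omega\ge m$. Let the columns of $U$ be $m$ orthonormal vectors in $\ker\Omega$. Almost surely $AU$ is invertible, and then the optimal value vanishes for all matrices near $A$. If $E$ is small and $x\in S(A+E,b)$, then $x+U(AU)^{-1}Ex\in S(A,b)$. Hence $\kappa(A,b)\le\norm{(AU)^{-1}}$. The right side is the constant $\kappa$ of the square problem with matrix $\bar AU+GU$ and the Euclidean norm, which is covered by Steps 1--3.
\end{proof}

\subsection{Cases in which $S$ is Calm at Every Full-Rank Matrix}\label{sec:every}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The case $\mu(A_0,b_0)=0$ was settled in the proof of (a). In the other two cases replace the objective by $f=\Omega^2$ or by $f=\norm\cdot_p^p/p$, respectively. This does not change $S$.

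Let $x\in S(A,b)$, with $(A,b,x)$ near $(A_0,b_0,x_0)$, and choose $y$ with $A^Ty\in\partial f(x)$. Subgradients are locally bounded and $A_0$ has full rank, so $y$ is bounded. Thus
\begin{equation}\label{eq:tilt}
A_0^Ty+q\in\partial f(x),\qquad A_0x=b_0+d',
\end{equation}
where $q=E^Ty$ and $d'=d-Ex$ are both $O(\delta)$.

Suppose that $f$ is piecewise quadratic. Let $P(q,d')$ be the set of $x$ that satisfy \eqref{eq:tilt} for some $y$. The map $P$ is polyhedral and $P(0,0)=S(A_0,b_0)$. Robinson's theorem gives calmness.

For the $\ell_p$ norm, $\nabla f$ acts coordinatewise. The inverse of each coordinate function is $s\mapsto\operatorname{sign}(s)|s|^{1/(p-1)}$. It is strictly increasing, and it is Lipschitz on bounded sets because $p\le2$. Write $\nabla f(x_0)=A_0^Ty_0$. There is then a positive definite diagonal matrix $\Theta$, bounded for $x$ near $x_0$, such that
\[
x-x_0=\Theta\bigl(\nabla f(x)-\nabla f(x_0)\bigr)=\Theta\bigl(A_0^T(y-y_0)+q\bigr).
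\]
Eliminating $y-y_0$ by means of $A_0(x-x_0)=d'$ gives
\[
x-x_0=\Theta q+\Theta A_0^T(A_0\Theta A_0^T)^{-1}(d'-A_0\Theta q).
\]
This is $O(\delta)$ by Section~\ref{sec:poly}.
\end{proof}

For fixed $A$, Lipschitz dependence of the $\ell_p$ solution on $b$ goes back to Holmes and Kripke and holds for all $1<p<\infty$; see \cite{BFLX}.

\section{Conclusion}\label{sec:conclusion}
Every seminorm has a solution map that is calm at almost every matrix, with a relative constant that is typically $O(\sqrt n)$ for Gaussian matrices. The following examples show the limits of these statements.

\emph{The range of $p$ is exact.} Let $2<p<\infty$, $A=(1,s)$ with $s\ge0$, and $b=1$. The solution is $(1,s^{1/(p-1)})/(1+s^{p/(p-1)})$, which is not calm at $s=0$. So the $\ell_p$ solution map is calm at all full-rank matrices of all sizes exactly when $1\le p\le2$ or $p=\infty$.

\emph{The exceptional set can be residual.} Let $m=1$, $n=2$ and $a_\theta=(\cos\theta,\sin\theta)$. Given a null subset of $\R/\pi\mathbb Z$, choose open sets $O_j$ that contain it and have measure at most $2^{-j}$. The function $\varrho=1+\sum_j1_{O_j}$ is integrable. The absolutely continuous curve determined by
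\[
z'(\theta)=\varrho(\theta)(-\sin\theta,\cos\theta),\qquad z(\theta+\pi)=-z(\theta),
\]
bounds the unit ball of a strictly convex norm $\Omega$, and $a_\theta$ is the outer normal at $z(\theta)$. The solution $x_\theta$ for the row $a_\theta$ and $b=1$ is continuous in $\theta$ and satisfies $x_\theta/\Omega(x_\theta)=z(\theta)$. At each point of $\bigcap_jO_j$ the function $\varrho$ tends to infinity. The difference quotients of $z$ are therefore unbounded there, and $S$ is not calm. So any null set of directions can be exceptional. If that set is dense, then $\bigcap_jO_j$ is residual.

\emph{The order $\sqrt n$ and the power $1/t$ are optimal.} Let $\Omega(x)^2=x^T\Theta^{-1}x$ with $\Theta=\operatorname{diag}(I_m,\epsilon I_{n-m})$, and let $G_m$ be the leading $m\times m$ block of $G$. The solution $\Theta G^T(G\Theta G^T)^{-1}b$ is smooth in $(G,\epsilon)$ near $\epsilon=0$ whenever $G_m$ is invertible. Hence $\kappa(G,b)\to\norm{G_m^{-1}}$ almost surely as $\epsilon\to0$. By \cite{Ed},
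\[
\lim_{m\to\infty}\Prob\bigl(\norm{G_m^{-1}}>t\sqrt m\bigr)=1-e^{-1/t-1/(2t^2)} .
\]
When $m$ is proportional to $n$ and $\bar A=0$, part (b) is thus sharp apart from the factor $\log^3t$.

Nor can $\sqrt n$ be replaced by $\sqrt m$. Take $m=1$ and let $\Omega$ be dual to the norm $h(a)=\sum_{i<n}(a_i^2+a_n^2/n^2)^{1/2}$. Then $\norm{\nabla h}\le\sqrt n$. With probability bounded away from zero, $1\le|a_n|\le2$ and $|a_i|\le1/n$ for some $i<n$. On this event $\partial_i^2h\ge n/6$, so \eqref{eq:onerow} gives $\kappa\ge\sqrt n/6-\norm x$. Here $\norm x\le\sqrt n/h(a)$, which tends to zero in probability.

Several questions remain. We have not determined the best power of the logarithm in (b), or the best dependence on $\norm{\bar A}/\sigma$. Part (b) assumes that $b$ is fixed, so for $b=Ax^*$ we have proved only the qualitative statement (a). Finally, $\kappa$ describes small perturbations, and we have not estimated the size of the neighborhood on which the calmness inequality holds.

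\end{document}
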